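# A Short Proof of the Two-Layer NC1 Lower Bound on Gaussian XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU features that are aligned with the signal directions of Gaussian XOR data do not collapse: a recent theorem bounds their population NC1 below by $2+4\tau/\sqrt{\pi}-C(\tau^2+\varepsilon)$, for small noise $\tau$ and small alignment error $\varepsilon$. We give a short, self-contained proof. Splitting ReLU into its odd and even parts removes the labels from the problem and leaves two elementary moment bounds for a single neuron. The argument holds at every noise level and improves the error term to $2(\tau^2+\varepsilon^2)$. A variant shows that the alignment assumption can be dropped.

## 1. Introduction

Papyan et al. [10] observed that, late in training, the last-layer features of a classifier cluster around their class means. This is the first property of neural collapse, and the NC1 ratio measures how far a representation is from it. Collapse has been established for unconstrained features [9] and, in a directional form, for shallow ReLU networks on orthogonally separable data [8]. In the other direction, Hong and Ling [6] show that a bias-free two-layer ReLU network cannot reach the exact collapsed configuration on data that are not linearly separable.

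The work closest to ours is [1], which makes the obstruction quantitative for Gaussian XOR. Guided by early-alignment theory [2, 4, 7], it assumes that every hidden weight points near one of four signal directions and proves the bound quoted in the abstract [1, Theorem 3]. That proof, the only one we know of, has three stages. It computes and expands rectified-Gaussian moments for exactly aligned neurons and clean labels. It then proves a stability lemma to allow inexact alignment. Finally, it passes from clean to observed labels using Gaussian tail and fourth-moment estimates.

Our proof needs none of these stages. It starts from the standard identity $\max\{t,0\}=(t+|t|)/2$, which Zhang et al. [11], among others, use to study bias-free networks. The related idea of averaging over $x$ and $-x$ to simplify ReLU moments appears in Goel et al. [5] and Ge et al. [3]. What we add is the observation that this symmetry bounds both traces in NC1 by quantities that do not involve the label, with no loss at first order in the noise.

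**Contributions.** First, we reprove [1, Theorem 3] by a direct argument, with explicit constants and no smallness conditions. Second, as a separate complement, we obtain the same two leading terms for arbitrary hidden weights.

## 2. Model and NC1

We work in the setting of [1].

**Gaussian XOR.** In $\mathbb{R}^d$ with $d\ge2$, put $\mu_1=e_1+e_2$, $\mu_2=e_1-e_2$, and $u_k=\mu_k/\sqrt2$. The vectors $u_1,u_2$ are orthonormal. A sample is

$$x=z+\xi,\qquad z\sim\mathrm{Unif}\{\pm\mu_1,\pm\mu_2\},\qquad \xi\sim\mathcal N(0,\tau^2I_d),$$

with $z$ and $\xi$ independent and $\tau=\sigma/\sqrt d$. Its observed label is $y=\mathrm{sign}(x_1x_2)$, and its clean label is $\tilde y=\mathrm{sign}(z_1z_2)$.

**Two-layer ReLU.** With $\varphi(t)=\max\{t,0\}$, nonzero hidden weights $w_1,\dots,w_p$ define the features

$$\phi(x)=\big(\varphi(w_1^\top x),\dots,\varphi(w_p^\top x)\big).$$

**NC1.** The covariances within and between classes, and their trace ratio, are

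$$\Sigma_W=\mathbb E\big[\mathrm{Cov}(\phi(x)\mid y)\big],\qquad \Sigma_B=\mathrm{Cov}\big(\mathbb E[\phi(x)\mid y]\big),\qquad \mathrm{NC1}_{\mathrm{pop}}(y)=\frac{\mathrm{Tr}(\Sigma_W)}{\mathrm{Tr}(\Sigma_B)}.$$

The ratio is read as $+\infty$ if its denominator vanishes.

## 3. A Two-Layer NC1 Lower Bound

The hypothesis is the same as in [1].

**Assumption 1 (Extremal alignment)** *For some $0<\varepsilon<\sqrt2$, every direction $w_j/\|w_j\|$ lies within Euclidean distance $\varepsilon$ of the set $\{\pm u_1,\pm u_2\}$.*

**Theorem 2 (Two-layer NC1 lower bound)** *For Gaussian XOR data at any noise level $\tau$, Assumption 1 implies*

$$\mathrm{NC1}_{\mathrm{pop}}(y)\ \ge\ 2+\frac{4}{\sqrt\pi}\tau-2(\tau^2+\varepsilon^2).$$

**Remark 3** Since $\varepsilon^2\le\varepsilon$ for $\varepsilon\le1$, this gives [1, Theorem 3] with $C=2$. The proof uses only one property of the label, namely that $(x,y)$ and $(-x,y)$ have the same law. It therefore also covers the clean label, and any other labeling with this symmetry.

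Appendix A contains the proof. The idea is that a neuron with preactivation $T$ outputs $T/2+|T|/2$. Each class is symmetric about the origin, so all the variance of the odd part $T/2$ lies within classes. Only the even part $|T|/2$ can separate the class means. The neuron's within-to-between ratio is thus at least $\mathbb E[T^2]/\mathrm{Var}(|T|)$, which equals $2$ for an exactly aligned neuron without noise.

## 4. A Bound without Alignment

Theorem 2 uses the directions of the weights and almost nothing about the label. If we use the specific form of the XOR label, the directions can be arbitrary.

**Proposition 4 (Arbitrary hidden weights)** *For Gaussian XOR data with any $\tau>0$, and any nonzero weights $w_1,\dots,w_p$,*

$$\mathrm{NC1}_{\mathrm{pop}}(y)\ \ge\ \max\Big\{2,\ 2+\frac{4}{\sqrt\pi}\tau-5\tau^2\Big\}.$$

Hence no choice of width, initialization, or training method makes these bias-free features collapse. The proof is in Appendix B, and Theorem 2 does not depend on it.

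## Appendix A. Proof of Theorem 2

For one neuron with weight $w$, write $T=w^\top x$ and

$$W=\mathbb E\big[\mathrm{Var}(\varphi(T)\mid y)\big],\qquad B=\mathrm{Var}\big(\mathbb E[\varphi(T)\mid y]\big).$$

The traces of $\Sigma_W$ and $\Sigma_B$ are the sums of $W$ and $B$ over the neurons, so it suffices to prove the bound for $W/B$ whenever $B>0$. Both quantities scale with $\|w\|^2$, so we take $\|w\|=1$. Set

$$s=\mathbb E[T^2],\qquad m=\mathbb E|T|.$$

**Removing the label.** Replacing $x$ by $-x$ preserves its law and its label, so $T$ is symmetric given $y$. Conditionally on $y$, therefore, $T$ has mean zero and is uncorrelated with $|T|$. From $2\varphi(T)=T+|T|$ we get

$$4W=s+\mathbb E\big[\mathrm{Var}(|T|\mid y)\big]\ge s,\qquad 4B=\mathrm{Var}\big(\mathbb E[\,|T|\mid y]\big)\le\mathrm{Var}(|T|)=s-m^2. \tag{1}$$

**Two moments.** We have $T=w^\top z+g$, where $g=w^\top\xi\sim\mathcal N(0,\tau^2)$ is independent of $z$. Thus

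$$s=(w^\top u_1)^2+(w^\top u_2)^2+\tau^2\le1+\tau^2. \tag{2}$$

Since $g$ is symmetric and $\frac12(|a+g|+|a-g|)=\max\{|a|,|g|\}$ for every real $a$,

$$\mathbb E[\,|T|\mid z]\ge\max\{|w^\top z|,\ \mathbb E|g|\}.$$

Choose $v\in\{\pm u_1,\pm u_2\}$ with $\|w-v\|\le\varepsilon$, that is, $w^\top v\ge1-\varepsilon^2/2$. At the two centers $z=\pm\sqrt2\,v$, use $|w^\top z|\ge\sqrt2\,(1-\varepsilon^2/2)$. At the other two, use $\mathbb E|g|=\tau\sqrt{2/\pi}$. Averaging over the four centers gives

$$\sqrt2\,m\ge1-\frac{\varepsilon^2}{2}+\frac{\tau}{\sqrt\pi}. \tag{3}$$

**Conclusion.** We now have

$$\frac WB\ \ge\ \frac{s}{s-m^2}\ \ge\ \frac{4m^2}{s}\ \ge\ 4\sqrt2\,m-2s\ \ge\ 2+\frac{4}{\sqrt\pi}\tau-2(\tau^2+\varepsilon^2).$$

The first inequality is (1). The second and third are rearrangements of $(s-2m^2)^2\ge0$ and $(s-\sqrt2\,m)^2\ge0$. The last follows from (2) and (3). ■

## Appendix B. Proof of Proposition 4

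We keep the notation of Appendix A and the reduction to one unit vector $w$. Neither (1) nor (2) used alignment.

Reflecting the second coordinate shows that each of $y$ and $\tilde y$ is uniform on $\{\pm1\}$. By the symmetry of $T$ given $y$, the class means of the neuron are

$$m_c=\mathbb E[\varphi(T)\mid y=c]=\mathbb E\big[\,|T|\,\mathbf 1_{\{y=c\}}\big],\qquad c=\pm1,$$

and $B=(m_1-m_{-1})^2/4$. Cauchy–Schwarz gives $m_c\le\sqrt{s/2}$.

For a lower bound, let $\Omega=\{|\xi_1|<1,\ |\xi_2|<1\}$. On this event $y=\tilde y$, and Chebyshev's inequality gives $\mathbb P(\Omega^{\mathsf c})\le2\tau^2$. The event is independent of $z$ and invariant under $\xi\mapsto-\xi$. Averaging over $\pm\xi$ as before, and then applying Cauchy–Schwarz on $\Omega^{\mathsf c}$, we obtain

$$m_c\ge\mathbb E\big[\,|w^\top z+g|\,\mathbf 1_\Omega\,\mathbf 1_{\{\tilde y=c\}}\big]\ge\frac12\,\mathbb E\big[\,|g|\,\mathbf 1_\Omega\big]\ge\frac12\Big(\tau\sqrt{2/\pi}-\sqrt2\,\tau^2\Big).$$

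Put $\delta=\max\{0,\ \tau/\sqrt\pi-\tau^2\}$ and $t=\delta/\sqrt s$. Both class means lie in $[\delta/\sqrt2,\ \sqrt{s/2}\,]$, so $0\le t\le1$ and $B\le s(1-t)^2/8$. Since $(1+2t)(1-t)^2=1-t^2(3-2t)\le1$, inequality (1) yields

$$W\ge\frac s4\ge(2+4t)B.$$

The factor $2+4t$ is at least $2$. By (2), we also have $t\ge\delta(1+\tau^2)^{-1/2}\ge\delta(1-\tau^2/2)$. As $\delta\le1/(4\pi)<1/2$, it follows that

$$2+4t\ge2+4\delta-\tau^2\ge2+\frac4{\sqrt\pi}\tau-5\tau^2.$$

Summing over the neurons completes the proof. ■
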